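# The Critical Learning Rate of Rank-1 Linear Models on Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

On linearly separable data, gradient descent minimizes the logistic loss of a linear predictor at every constant learning rate. We ask how much of this survives in the rank-1 model $q^Tuv^T\mathbf{x}$ with tied initialization $u_0=q_0$, which Kapoor and Ge use to study Edge of Stability. For their dataset of two unit vectors with margin $\gamma$, we find the exact asymptotic threshold. Over initializations whose layers have norm at most one, the infimum of the learning rates at which the loss can tend to infinity is $(1+o(1))(\kappa_*\gamma^2)^{1/3}$ as $\gamma\to0$. The constant $\kappa_*$ comes from an explicit differential equation. Below any fixed fraction of this threshold, every such trajectory reaches zero loss or $q=0$ in the limit. The divergent initializations we construct are finely tuned, but with four datapoints divergence can be typical. Fix any learning rate and any distribution of tied initializations with $q_0\neq0$ and $v_0^Te_1\ge0$. We construct a separable dataset on which the loss tends to infinity with probability arbitrarily close to one.

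## 1 Introduction

The classical analysis of gradient descent requires a learning rate $\eta$ below $2/\lambda$, where the sharpness $\lambda$ is the largest eigenvalue of the loss Hessian. Neural networks are often trained at this boundary, in the regime called Edge of Stability (Cohen et al., 2021). For linear classifiers, crossing the boundary does no lasting harm. On separable data, logistic regression converges at every constant learning rate (Wu et al., 2023; 2024).

Kapoor & Ge (2026) take a step from linear classifiers toward networks by studying the model $q^Tuv^T\mathbf{x}$. They prove that its loss has at most one local maximum on one datapoint. On two datapoints they observe oscillations that fade as the max-margin component of $v$ grows. A natural strengthening would say that these oscillations always end, at least for a small learning rate that does not depend on the margin. We show that this is false, and we locate the learning rate at which divergence begins.

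### 1.1 Our Contributions

All results assume the tied initialization $u_0=q_0$.

**A sharp threshold for two datapoints (Theorem 4.7).** Take two unit vectors with margin $\gamma\to0$, and let $\|q_0\|,\|v_0\|\le1$. If $\eta^3/\gamma^2\le\kappa_0<\kappa_*$, then either the loss or $q_t$ tends to zero. If $\eta^3/\gamma^2$ is a fixed number above $\kappa_*$, an open set of initializations has loss tending to infinity. The sharpness can exceed $2/\eta$ as soon as $\eta\gg\gamma^{4/3}$. The convergence statement therefore holds far into the unstable regime, up to $\eta\asymp\gamma^{2/3}$.

**Typical divergence for four datapoints (Theorem 4.8).** Fix any $\eta>0$ and any initial distribution with $q_0\ne0$ and $v_0^Te_1\ge0$. There are four separable points in the unit disc on which the loss tends to infinity with probability as close to one as desired. The dataset, including its margin, depends on these choices.

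## 2 Related Work

For general losses, Damian et al. (2023) explain how oscillation can lower the sharpness and prevent divergence. In our two-point example, oscillation is instead what allows the weights to grow until the loss diverges.

Among particular models, Zhu et al. (2023) and Kalra et al. (2025) study small linear networks with squared loss. Liang & Montúfar (2025) study critical step sizes and fractal convergence regions in factorization problems. Song & Yun (2023) and Gan (2026) show that gradient descent can follow a branch of attracting two-cycles. Our trajectories follow a repelling branch.

For logistic loss, Wu et al. (2023) prove convergence of linear predictors at every step size, and show that the exponential loss can diverge. Cai et al. (2024) and Tarmoun et al. (2026) give further positive results for large steps. On non-separable data, Meng et al. (2024) construct cycles and Huang et al. (2020) study the catapult phase. Ji & Telgarsky (2019) prove convergence of deep linear networks on separable data with decreasing step sizes, and name constant step sizes as a future direction. Our model is a depth-three linear network, and Theorem 4.8 covers their suggested initialization $v_0=0$. The closest work is Kapoor & Ge (2026). They also prove perpetual oscillation in the zero-margin limit, and their two-point results on Edge of Stability at positive margin are empirical.

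We borrow several ideas. Trajectories that follow a repelling branch are called canards (Benoît et al., 1981). Balancing accumulated contraction against expansion is standard for delayed bifurcations (Neishtadt, 1987; Baesens, 1991). Our use of Brouwer's theorem is in the style of covering relations (Zgliczyński & Gidea, 2004). Approximate conservation of differences of squared layer norms appears in Du et al. (2018).

## 3 Preliminaries and Notation

### 3.1 Rank-1 Linear Model

Let $q,u\in\mathbb R^h$ and $v\in\mathbb R^d$, with $d\ge2$. We absorb the labels by writing $z_i=y_i\mathbf x_i$. The loss is
$$L=\sum_{i=1}^N\log\big(1+\exp(-q^Tu\,v^Tz_i)\big).$$
Let $\phi(x)=1/(1+e^x)$ and $\psi=-\phi'$. Gradient descent preserves $u=q$. With $a=\|q\|^2$, one step is
$$v'=v+\eta a g,\qquad q'=(1+s)q,\qquad\text{where}\quad g=\sum_i\phi(av^Tz_i)z_i,\quad s=\eta g^Tv. \tag{1}$$
A prime on a state variable denotes its next value, and $\Delta$ denotes its increment. From (1),
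$$\Delta a=(2+s)\,v^T\Delta v,\qquad \Delta(\|v\|^2-a)=\|\Delta v\|^2-\|\Delta q\|^2. \tag{2}$$
Our data lie in a plane, and the remaining coordinates of $v$ play no role. We write $v=(X,Y)$.

### 3.2 Definitions

**Definition 1** (Critical Learning Rate). A *unit initialization* has $u_0=q_0$ and $\|q_0\|,\|v_0\|\le1$. The critical learning rate $\eta_c$ of a dataset is the infimum of those $\eta$ for which some unit initialization has $L_t\to\infty$.

**Definition 2** (Critical Constant). Let $\Lambda(p)=\log\frac{1-p}{p}$, the inverse of $\phi$. Let $A$ be the solution on $[0,\frac12]$ of
$$\frac{dA}{dp}=\frac{A\Lambda(p)}{A-p\Lambda(p)},\qquad A(0)=0,\qquad A(p)>p\Lambda(p)\ \text{ for }p>0. \tag{3}$$
Set $M=\max_p\,(1-p)A(p)$ and $\kappa_*=2/M$.

Claim A.2 shows that $A$ exists and is unique. A rough numerical integration gives $\kappa_*\approx2.85$. No proof uses this value.

### 3.3 Data Setup

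**Two Training Datapoints.** We take unit vectors with opposite labels and $\mathbf x_1^T\mathbf x_2=1-2\gamma^2$. After a rotation,
$$z_1=(\gamma,\beta),\qquad z_2=(\gamma,-\beta),\qquad \beta=\sqrt{1-\gamma^2}.$$

**Four Training Datapoints.** For small $\gamma$ and $\epsilon$, we add two short points,
$$z_3=\epsilon(1+\gamma/4,\,-\tau),\qquad z_4=\epsilon(-\gamma/4,\ \tau),\qquad \tau\in[1,1+\epsilon^{2/3}]. \tag{4}$$
The vector $(1,\gamma/2)$ has positive inner product with all four points, so the dataset is separable.

## 4 Analysis of Gradient Descent Dynamics

### 4.1 Two Training Datapoints ($N=2$)

Let $m=\gamma X$ and $c=\beta|Y|$. Up to a factor of two and an absolute value, these are the coordinates of Kapoor & Ge (2026). The two margins are $f=a(m-c)$ and $\bar f=a(m+c)$. With $P=\phi(f)$ and $\bar P=\phi(\bar f)$, the update is
$$m'=m+\eta\gamma^2a(P+\bar P),\qquad a'=a(1+s)^2,\qquad c'=|K-c|, \tag{5}$$
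where $s=\eta[P(m-c)+\bar P(m+c)]$ and
$$K=\eta\beta^2a(P-\bar P)=Rc,\qquad R=\eta\beta^2\int_{-1}^1a^2\psi\big(a(m+xc)\big)\,dx.$$

Two regions decide the fate of a trajectory. We call a state *trapped* if $f\ge3$ and $R\le2$. We call it *escaping* if $c>2|m|$, $\eta c>20$ and $\eta a>10c$.

**Lemma 4.1** (Trapping). *A trapped state stays trapped. From then on $c$ is non-increasing, $L$ decreases to $0$, $X\to\infty$, and $a/X^2\to1$.*

**Lemma 4.2** (Escape). *Let $\gamma\le1/10$ and $\eta\le1$. From an escaping state, $L_t\to\infty$. This remains true if the dataset has further points whose norms sum to at most $\gamma/100$.*

Between these regions, the natural variables are
$$\kappa=\eta^3/\gamma^2,\qquad \alpha=\eta^2a,\qquad \mu=2\eta m,\qquad \zeta=\eta(c-m),\qquad p=\mu/\alpha.$$
Note that $f=-\alpha\zeta/\eta^3$, so $\zeta>0$ means that a point is misclassified.

The intuition is as follows. Suppose that $v$ jumps between the two edges of the cone of correct classifiers, so that $c\approx m$ at every step. This requires $K\approx2m$, that is, $P\approx p$. The smaller margin is then about $\Lambda(p)$, and (5) gives $\alpha\,d\alpha/d\mu\approx\kappa\Lambda(\mu/\alpha)$. This is a rescaling of (3), along which $\alpha-\mu$ peaks at $\kappa M$. A full jump from one edge overshoots the other by $\zeta\approx\alpha-\mu$, and the next step multiplies $a$ by about $(1-\zeta)^2$. This factor can exceed one exactly when $\kappa M>2$.

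Four lemmas make this precise. The first shows that no trajectory gains more than the one just described.

**Lemma 4.3** (Ceiling). *Fix $k>\kappa_0>0$. Let $\gamma$ be small enough and $\kappa\le\kappa_0$. Suppose $m_0\ge0$ and $\alpha_0,\mu_0,\eta c_0\le\sqrt\eta$. If the state at time $t$ is not trapped, and $s_j\ge-2$ for all $j<t$, then*
$$\alpha_t\le\min(\mu_t+kM,\ 3kM),\qquad \eta c_t\le3kM.$$

**Lemma 4.4** (Amplification). *Fix $\kappa,\mu_*>0$ and a compact interval $I\subset(\mu_*+2,\infty)$. For small $\gamma$ there is a continuous function $\Psi:I\times[0,\gamma]\to\mathbb R$ with $\Psi(\alpha,0)<0<\Psi(\alpha,\gamma)$. If $\Psi(\alpha,\zeta)=0$, the trajectory from $(\alpha,\mu_*,\zeta)$ reaches an escaping state.*

**Lemma 4.5** (Canard). *Fix $\kappa>\kappa_*$. As $\gamma\to0$, there are states with*
$$\eta a^2=(1+o(1))\log(1/\gamma),\qquad c\le m,\qquad \|v\|^2-a=o(1) \tag{6}$$
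*whose trajectories reach an escaping state.*

**Lemma 4.6** (Reachability). *Fix $\kappa>0$. For small $\gamma$, any state satisfying (6) is an iterate of an initialization with $\|q_0\|,\|v_0\|<1$ and $m_0>0$.*

**Theorem 4.7** (Critical Learning Rate). *Consider the two-datapoint setting.*

1. *Fix $\kappa_0<\kappa_*$. For all small enough $\gamma$, all $\eta^3\le\kappa_0\gamma^2$ and every unit initialization, either $q_t\to0$ and $L_t\to2\log2$, or the trajectory becomes trapped and $L_t\to0$. If also $\kappa_0<\kappa_*/2$, $q_0\ne0$ and $m_0\ge0$, the second case holds.*
2. *Fix $\kappa>\kappa_*$. For all small enough $\gamma$ and $\eta^3=\kappa\gamma^2$, a nonempty open set of unit initializations $(q_0,v_0)$ with $m_0>0$ has $L_t\to\infty$.*

*In particular, $\eta_c=(1+o(1))(\kappa_*\gamma^2)^{1/3}$ as $\gamma\to0$.*

The two outcomes in part 1 are the two types of fixed point found by Kapoor & Ge (2026). The proofs are in Appendix A.

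### 4.2 Four Training Datapoints ($N=4$)

The construction behind Theorem 4.7(2) has an exponentially small $c_0$, and we claim no lower bound on the measure of the divergent set. Two more datapoints remove the need to tune the initialization.

**Theorem 4.8** (Divergence at Every Learning Rate). *Let $\eta,\delta>0$. Let $(q_0,v_0)$ have any distribution with $q_0\ne0$ and $v_0^Te_1\ge0$ almost surely, and set $u_0=q_0$. There is a linearly separable dataset of four points of norm at most one on which $L_t\to\infty$ with probability at least $1-\delta$.*

The two long points are fitted first and stop contributing to the gradient. The short points then make the weights grow and slowly turn $v$. By the time $v$ meets the boundary $v^Tz_2=0$, a single step typically takes $z_2$ from confidently right to confidently wrong. Three steps later the state is escaping. The proof is in Appendix B.

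## 5 Difference Between Logistic Regression and the Rank-1 Model

**Source of Divergence.** The gradient of logistic regression is bounded, so a mistake causes a step of bounded size. In (1), a large mistake increases $a$, and a larger $a$ produces a larger mistake. Lemma 4.2 shows that this feedback can continue forever.

**Two Learning Rate Scales.** With two datapoints, the trajectory from $v_0=(\|q_0\|,0)\neq0$ keeps $X=\sqrt a$. For small $\eta$ it passes through $am\asymp1$, where $\partial^2L/\partial Y^2=2\beta^2a^2\psi(am)\asymp\gamma^{-4/3}$. Linear stability therefore fails for $\eta\gg\gamma^{4/3}$. Divergence from a unit initialization begins only at $\eta\asymp\gamma^{2/3}$.

## 6 Conclusion and Future Directions

We found the asymptotically exact critical learning rate of the tied rank-1 model on two unit datapoints. We also showed that, on four datapoints, divergence can be typical at any given learning rate. Three questions remain: the worst-case critical rate over all datasets of margin $\gamma$, the largest margin for which Theorem 4.8 holds, and the behavior of untied and deeper networks.

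## A Two Datapoint Setting ($N=2$)

Asymptotic notation refers to $\gamma\to0$ unless stated otherwise. We write $x_+=\max(x,0)$.

### A.1 Preliminary Calculations

Let $\hat f=(Pf+\bar P\bar f)/(P+\bar P)$, which has the sign of $s$. Equation (5) gives
$$\Delta\mu=2\gamma^2\alpha(P+\bar P),\qquad \alpha\,\Delta\alpha=\kappa\hat f\,(1+s/2)\,\Delta\mu, \tag{7}$$
$$\zeta'=(1-2\gamma^2)\alpha P-\alpha\bar P-\mu-\zeta\ \ \text{ if }K\ge c,\qquad \zeta'\le\zeta-\eta K\ \ \text{ if }K\le c. \tag{8}$$

**Claim A.1.** *Let $m\ge0$ and $a>0$. Then*
$$P+\bar P\le1,\qquad f\le\hat f\le\min(am,\ f_++1),\qquad -\zeta_+\le s\le\min(\eta/a,\ \mu/2).$$
*If the state is not trapped and $f\ge3$, then $e^f<\eta a^2$ and $pe^f\le4f$.*

*Proof.* We have $\bar f\ge|f|$, so $\bar P\le\min(P,1-P)$. Also $x\phi(x)\le1/e$ for all $x$. These facts give all the displayed bounds except $\hat f\le f_++1$. If $f\ge0$, that bound follows from $\bar P/P\le2e^{-(\bar f-f)}$. If $f<0$, it follows from $\hat f\le\bar P\bar f/P\le2/e$.

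An untrapped state with $f\ge3$ has $2<R\le2\eta a^2e^{-f}$. Hence $e^f<\eta a^2=2am/p$, which suffices if $am\le2f$. Otherwise $c\ge m/2$, and $m\le2c<K\le\eta ae^{-f}$ gives $pe^f\le2$. ∎

**Claim A.2.** *Equation (3) has a unique solution. For every $k>0$ the following hold.*

1. *The curve $(\mu,\alpha)=k(pA(p),A(p))$ is the graph of an increasing concave function $\Gamma$ with $\Gamma\Gamma'=k\Lambda(\mu/\Gamma)$. The maximum of $\Gamma-\mu$ is $kM$. It is attained at a point $\mu_k$ where $\Gamma'=1$ and $p=p_*<0.4$.*
2. *If $kM>2$, there are $p_0,\mu_*>0$ and an increasing concave $C^1$ function $b$ on $[0,\mu_*]$ with*
$$b(0)=0,\qquad p_0\le\mu/b\le0.4,\qquad bb'\le k\Lambda(\mu/b),\qquad b(\mu_*)>\mu_*+2.$$

*Proof.* Let $H(p)=\int_0^p\Lambda=p\Lambda-\log(1-p)$. The right side of (3) equals $\Lambda+p\Lambda^2/(A-p\Lambda)$. For $A\ge H$ it lies between $\Lambda$ and the integrable function $\Lambda+\Lambda^2$. Replace $A$ by $\max(A,H)$ on the right side. Carathéodory's existence theorem gives a solution, and this solution satisfies $A\ge H$, so it solves (3). The right side is non-increasing in $A$, so the distance between two solutions cannot increase. This proves uniqueness.

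(1) The curve has slope $\Lambda/A$, which decreases from $\infty$ to $0$. Since $A(0.4)\ge H(0.4)>\Lambda(0.4)$, we have $p_*<0.4$.

(2) We construct the function for $k=1$ and then dilate its graph by $k$. Follow the ray $b=\mu/p_0$ up to height $p_0\Lambda(p_0)$, and continue by solving $bb'=\Lambda(\mu/b)$. The two pieces join in a $C^1$ manner.

On the second piece, $p=\mu/b$ satisfies $dp/d\mu=(b-p\Lambda)/b^2$. Wherever $b-p\Lambda$ vanishes, its derivative is $b'>0$, so it is positive after the junction. Hence $p$ increases, $b$ is concave, and $b$ solves the differential equation in (3) as a function of $p$. It stays within $A(p_0)$ of $A$. It therefore reaches $p_*$ with $b-\mu\ge M-A(p_0)$. Take $p_0$ small. ∎

### A.2 Proof of Theorem 4.7

Part 2 follows from Lemmas 4.5, 4.6 and 4.2, because the escaping states form an open set.

For part 1, suppose first that $m_0<0$. While $m<0$, induction gives $a,c\le1$, $R\le2$ and $-3\eta\le s\le0$. If $m$ stays negative, then $\sum_ta_t<\infty$ by (5), because $P+\bar P\ge1$. In that case $q_t\to0$ and $L_t\to2\log2$. Otherwise we restart at the first time with $m\ge0$, where the initial conditions of Lemma 4.3 hold.

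Now let $m_0\ge0$ and choose $k\in(\kappa_0,\kappa_*)$, so that $kM<2$. We claim that $\zeta\le kM$ until the state is trapped. If this holds up to time $t$, then $s\ge-kM>-2$ up to time $t$ by Claim A.1. Lemma 4.3 then gives $\alpha-\mu\le kM$. By (8):

- If $K\le c$, then $\zeta'\le\zeta$.
- If $K>c$ and $\zeta\ge0$, then $\zeta'\le\alpha-\mu$.
- If $K>c$ and $\zeta<0$, then $P\le\frac12$ and $\zeta\ge-\mu/2$, so $\zeta'\le(\alpha-\mu)/2$.

This proves the claim.

If some $a_t=0$, the trajectory stops there with loss $2\log 2$. Suppose instead that $a_t>0$ for all $t$ and the state is never trapped. Then $a$ and $c$ are bounded by Lemma 4.3, and $f$ is bounded above by Claim A.1. If $m\to\infty$, then eventually $m>c$ and $a$ increases, so $f\to\infty$, a contradiction. If $m$ is bounded, then $\sum a_tP_t<\infty$, so $a_t\to0$. But then $s_t\to\eta\lim m_t>0$, so $a_t$ eventually increases, again a contradiction. The trajectory is therefore trapped at some time, and Lemma 4.1 applies.

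If $\kappa_0<\kappa_*/2$, we may take $kM<1$. Then $s>-1$ always, so $a$ never reaches zero. ∎

### A.3 Supporting Lemmas

*Proof of Lemma 4.1.* On $[3,\infty)$, the function $\psi$ is decreasing and convex, and $x^2\psi(x)$ is decreasing. On the set $\{f\ge3\}$, both $R$ and $L$ are therefore decreasing in $a$ and $m$ and non-decreasing in $c$. A trapped state has $a'>a$, $m'>m$ and $c'\le c$. So its successor is trapped and has smaller loss.

If $f$ stayed bounded, $P$ would be bounded below and (5) would give $m\to\infty$, forcing $f\to\infty$. So $f\to\infty$ and $L\to0$.

Equation (5) also gives
$$\Delta a=(2+s)\,\frac{\hat f}{am}\,X\Delta X,\qquad 1-\frac cm\le\frac{\hat f}{am}\le1,\qquad 0\le s\le\frac\eta a.$$
A bounded $X$ would make $a$ and $f$ bounded. Hence $X\to\infty$, $c/m\to0$ and $a\to\infty$. Eventually $f\ge a$, so $\Delta X\le2\eta\gamma ae^{-a}\to0$. Thus $\Delta a/\Delta(X^2)\to1$, and $a/X^2\to1$. ∎

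*Proof of Lemma 4.2.* We have $f\le-ac/2$, $\bar f\ge ac/2$ and $ac\ge4000$. So $P\ge0.999$ and $\bar P\le0.001$. Since $\|v\|\le c/\gamma$, the extra points change $g^Tv$ by at most $c/100$. Hence $s\le-0.48\eta c<-9$, and $a'\ge64a$. The update of $v$ gives
$$0.88\,\eta a\le c'\le1.01\,\eta a,\qquad |m'|\le0.07\,\eta a.$$
The successor is therefore escaping, with $c'\ge8c$. Finally, $L\ge-f\ge ac/2$. ∎

*Proof of Lemma 4.3.* Take $\Gamma$ and $\mu_k$ from Claim A.2(1), and note that $\mu_k<kM$. Let $\bar\mu$ be a small constant, chosen below, and let $\bar\alpha=\Gamma(\bar\mu)\le\min(\frac12,kM)$. Define
$$B(\mu)=\begin{cases}\bar\alpha,&0\le\mu\le\bar\mu,\\ \Gamma(\mu),&\bar\mu\le\mu\le\mu_k,\\ \min(\mu+kM,\ 3kM),&\mu\ge\mu_k.\end{cases}$$
This function is non-decreasing and at most $\min(\mu+kM,3kM)$. On $[\bar\mu,2kM]$ it is $C^1$, with $B'\ge1$ and $BB'\ge k\Lambda(\mu/B)$.

We prove $\alpha\le B(\mu)$ and $\eta c\le3kM$ by induction. Consider a step whose final state is untrapped. All earlier states are then untrapped by Lemma 4.1. The bound on $c'$ follows from $\eta c'\le\max(\eta c,\alpha)$.

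If $\mu'\ge6kM+2$, then $f'\ge a'/\eta$. Claim A.1 forces $f'<3$, so $a'\le3\eta$ and we are done. If $\hat f\le0$, then $-2\le s\le0$ and $\alpha'\le\alpha$. We may therefore assume $\mu=O(1)$ and $\hat f>0$. Claim A.1 then gives $\Delta\alpha\le\eta^3(2+\mu/2)=O(\eta^3)$.

**Case 1: $\mu\le\bar\mu$.** Choose $\nu>0$ with $(1+\nu)\kappa_0<k$. By Claim A.1, all states so far satisfy
$$\hat f\le O(\log(1/\eta))\qquad\text{and}\qquad \hat f\le(1+\nu)\log(\bar\alpha/\mu)+C_\nu.$$
A step from $a<1$ ends at $\alpha=o(1)$. By (7), a step from $a\ge1$ has $\Delta(\alpha^2)\le(2+o(1))\kappa\hat f_+\Delta\mu$. We sum these bounds.

The steps that start at $\mu\le\gamma^2$ contribute $O(\kappa\gamma^2\log(1/\eta))=o(1)$ in total. The other steps have $\Delta\mu\le\gamma^2\le\mu$, so their sum is bounded by an integral. This gives
$$(\alpha')^2\le o(1)+2(1+\nu)\kappa_0\,\bar\mu\,\big(\log(\bar\alpha/\bar\mu)+C'_\nu\big).$$
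On the other hand, $\bar\alpha^2=2k\int_0^{\bar\mu}\Lambda(x/\Gamma(x))\,dx\ge2k\bar\mu\Lambda(\bar\mu/\bar\alpha)$. As $\bar\mu\to0$ we have $\bar\mu/\bar\alpha\to0$. A small enough $\bar\mu$ therefore gives $\alpha'\le\bar\alpha$.

**Case 2: $\mu>\bar\mu$.** We may assume $\alpha=B(\mu)-O(\eta^3)$, since otherwise one step cannot cross $B$. Then $\bar f\ge am=\Omega(\eta^{-3})$, while $f,f'\le O(\log(1/\eta))$. Hence $\hat f=f+o(1)$ and $\zeta'\ge-o(1)$. Since $\hat f>0$, we also have $|\zeta|=o(1)$ and $P\le\frac12+o(1)$.

If $K\le c$, then (8) gives $\eta K=o(1)$, so $P=o(1)$. The state would then have $f\ge3$ and $R\le1$, and would be trapped. So $K>c$, and (8) gives $P\ge p-o(1)$. In particular $p\le\frac12+o(1)$, which implies $\mu<\frac32kM$. Also $\hat f\le\Lambda(p)+o(1)$. By (7),
$$\frac{\Delta\alpha}{\Delta\mu}\le\frac{\kappa_0}{k}B'(\mu)+o(1).$$
Since $\Delta\mu=o(1)$ and $B'\ge1$, this is below the slope of the chord of $B$ over $[\mu,\mu']$. Hence $\alpha'\le B(\mu')$. ∎

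*Proof of Lemma 4.4.* Choose $\nu\in(0,1)$ with $\min I\ge\mu_*+2+2\nu$. For a given $\alpha$, let $\zeta_-$ and $\zeta_*$ be the values of $\zeta$ at which $P=1-\nu/\alpha$ and $P=1/20$. For bounded $\alpha\ge\min I$, both are $O(\gamma^2)$, and $\zeta_->0$.

Consider a state with such an $\alpha$, with $\mu=\mu_*+O(\gamma^2)$, and with $\zeta\in[\zeta_-,\gamma]$. In each of the next two steps, $\bar P$ is exponentially small and $K>c$. The first step gives
$$\alpha'=\alpha-2\alpha P\zeta+O(\gamma^2),\qquad \zeta'=\alpha P-\mu-\zeta+O(\gamma^2)\ge2+\nu-o(1).$$
So $P'$ is exponentially close to $1$, and the second step gives
$$\alpha''=\alpha'(\zeta'-1)^2+o(1)\ge(1+\nu)\alpha,\qquad \zeta''=\alpha(1-P)+(1-2\alpha P)\zeta+O(\gamma^2).$$
In particular,
$$\zeta=\zeta_-\ \Rightarrow\ \zeta''=\nu+o(1)>\gamma,\qquad\quad \zeta=\gamma\ \Rightarrow\ \zeta''<-\gamma. \tag{9}$$

A *round* projects $\zeta$ onto $[\zeta_-,\gamma]$ and then takes two steps. Fix $J\ge1$ with $(1+\nu)^J\min I\ge500+40\mu_*$. Over $J$ rounds, $\alpha$ stays bounded and $\mu=\mu_*+O(\gamma^2)$. Define $\Psi$ as $(-1)^J(\zeta-\zeta_*)$, evaluated after $J$ rounds. This function is continuous.

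If some round begins at or beyond an endpoint of $[\zeta_-,\gamma]$, then by (9) that round and all later ones end with $|\zeta|>\gamma$, with alternating signs. This gives the signs of $\Psi(\alpha,0)$ and $\Psi(\alpha,\gamma)$. It also shows that no projection changed the state when $\Psi=0$.

So if $\Psi=0$, the true trajectory reaches $P=1/20$ with $\alpha\ge500+40\mu_*$. The next state has $\alpha'=\alpha+o(1)$, $\eta m'=\mu_*/2+o(1)$ and $\eta c'=\alpha/20-\mu_*/2+o(1)$. It is escaping. ∎

*Proof of Lemma 4.5.* Choose $k\in(\kappa_*,\kappa)$ and take $b,p_0,\mu_*$ from Claim A.2(2). Take $\Psi$ from Lemma 4.4 with $I=[b(\mu_*),\,b(\mu_*)+6\kappa M]$. Extend $\Psi$ to all $\alpha$ by projecting onto $I$. Let $\ell=\log(1/\gamma)$ and $Q=(\ell/\eta)^{1/4}$.

**A fixed point problem.** For an integer $T$, consider the box of variables
$$(\xi_0,\dots,\xi_{T-1},\ \zeta,\ \sigma)\in[0,1]^T\times[0,\gamma]\times[0,T].$$
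Start from $a_0=Q^2$ and $m_0=\gamma Q$. For $t<T$, set $c_t=\xi_tm_t$. Obtain $(a_{t+1},m_{t+1})$ by adding the increments prescribed by (5), multiplied by $\min(1,(t+1-\sigma)_+)$. Thus $\sigma$ is a continuous starting time. Set $c_T=(\mu_*/2+\zeta)/\eta$.

Both $a$ and $m$ are non-decreasing. As long as $\mu\le\mu_*$, equation (7) and $\hat f\le am$ bound $a$ independently of $T$. Each full step then increases $\mu$ by an amount bounded below. We can therefore fix $T$ so large that $\sigma=0$ always gives $\mu_T>\mu_*$. When $\sigma=T$, we have $\mu_T=\mu_0<\mu_*$.

Let $E_t=K_t-c_t-c_{t+1}$, and define the continuous map
$$G=\big(E_0,\dots,E_{T-1},\ \Psi(\alpha_T,\zeta),\ \mu_*-\mu_T\big).$$
By Brouwer's theorem, some point $x$ equals the projection of $x-G(x)$ onto the box. At this point, each component of $G$ is zero, or positive with its variable at the lower endpoint, or negative with its variable at the upper endpoint. Note that $\xi_t=0$ gives $E_t\le0$. The signs on the faces therefore imply
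$$\mu_T=\mu_*,\qquad\Psi(\alpha_T,\zeta)=0,\qquad E_t\le0,\qquad E_t=0\ \text{ unless }\xi_t=1.$$
Since $c_{t+1}\le(1+O(\gamma))m_{t+1}$ and $m_{t+1}\le m_t+\eta\gamma^2a_t$, the inequality $E_t\le0$ gives
$$\beta^2(P-\bar P)\le(1+O(\gamma))(p+\gamma^2)\qquad\text{at all times }t<T. \tag{10}$$

**The sequence stays above $b$.** Initially $p=o(1)$, so $\alpha_0\ge\mu_0/p_0\ge b(\mu_0)$. Suppose $\alpha\ge b(\mu)$. If $\alpha\ge b(\mu')$, the bound persists. Otherwise $\Delta\mu\le2\gamma^2b(\mu')=O(\gamma^2\mu')$, so $\alpha=(1+o(1))b(\mu)$ and $p\in[p_0/2,0.4]$.

In that case $am=p\eta a^2/2\ge p\ell/2\to\infty$, so $\bar P=o(1)$. By (10), $P\le p+o(1)$, and hence $\hat f\ge f\ge\Lambda(p)-o(1)$. Equation (7) now gives
$$\frac{\Delta\alpha}{\Delta\mu}\ge\frac{\kappa\hat f}{\alpha}\ge\frac{k\Lambda(\mu/b)}{b}\ge b'(\mu).$$
By concavity, $\alpha'\ge b(\mu')$. In particular, $p\le0.4$ throughout.

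**The sequence is a true trajectory.** If $\xi_t=1$, then $P-\bar P=\frac12\tanh(am)$. For $am\ge10$ this exceeds $0.49$, contradicting (10). For $am\le10$ it is at least $am/22$. This also contradicts (10), because $p\le2am/\ell$ and $am\ge\gamma Q^3\gg\gamma^2$. So $E_t=0$ for all $t$, and the sequence obeys (5) from time $t_0=\lceil\sigma\rceil$ on.

At time $t_0$, the pair $(a,m)$ is within one step of $(Q^2,\gamma Q)$. That step changes $a$ and $X^2$ by $O(\eta\gamma Q^3)=o(1)$. Also $c\le m=o(1)$. So (6) holds.

The state at time $T$ has $f\le0$ and is not trapped. All earlier steps have $s\ge0$. Lemma 4.3, with $2\kappa$ in place of $k$, gives $\alpha_T\le6\kappa M$. Hence $\alpha_T\in I$, and Lemma 4.4 completes the proof. ∎

*Proof of Lemma 4.6.* Write $\rho=\sqrt a$, and let $Q=\gamma^{-1/6+o(1)}$ be as above. We construct predecessors one at a time and stop when $\rho\le3/4$ for the first time. We maintain
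$$c\le m,\qquad\|v\|^2-a=o(1). \tag{11}$$
The last state constructed then has $\|q\|,\|v\|=3/4+o(1)$ and $m>0$, as required.

Under (11), $X=(1+o(1))\rho$ and $am=O(\gamma Q^3)=o(1)$. So $\Delta\rho$ and $\Delta X$ both equal $(1+o(1))\eta\gamma\rho^2$. By (2), a step changes $\|v\|^2-a$ by $O(\gamma^2\rho^2)=O(\gamma/\eta)\Delta\rho$. The total change is $O(\gamma Q/\eta)=o(1)$. It remains to construct the predecessors and maintain $c\le m$.

**One backward step.** Fix the successor $(\rho',X',c')$ and a trial value $c\in[0,2\gamma\rho']$. The increments of $(\rho,X)$ are $o(1)$, and so are their derivatives in $(\rho,X)$. By the contraction principle, these two update equations have a unique nearby solution, continuous in $c$. Compared with $c=0$, the values of $\log\rho$ and $\log X$ change by $O(\eta ac^2)$.

Let $R(c)$ be the value of $R$ at this solution. The exact formula
$$R=\eta\beta^2a^2\,\frac{\sinh(ac)}{ac\,(\cosh(am)+\cosh(ac))}$$
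gives
$$R(c)=R(0)\Big(1-\big(\tfrac1{12}+o(1)\big)(ac)^2\Big). \tag{12}$$
We must solve $c\,|R(c)-1|=c'$.

Put $r=R(0)^{-1/4}=(1+o(1))(2/\eta)^{1/4}/\rho$. Between consecutive steps, $\log R(0)$ changes by $(4+o(1))\Delta\log\rho$, because $am=o(1)$ and $\eta ac^2=o(\eta m)$. Going backward, $r$ therefore starts at $o(1)$ and increases in increments of $(1+o(1))\omega$, where
$$\omega=(2/\eta)^{1/4}\eta\gamma\asymp\gamma^{3/2}.$$
At most one step has $|r-1|\le\omega/4$. We call it exceptional.

At any other step, (12) and the intermediate value theorem give a solution with
$$c\le\frac{(1+\varepsilon)\,c'}{|r^{-4}-1|}.$$
Here $\varepsilon=o(1)$ when $r\le\frac12$, and $\varepsilon\le\gamma^2$ whenever $c'\le e^{-\Omega(1/\omega)}$.

At the exceptional step, suppose $c'\le e^{-\Omega(1/\omega)}$ and let $\tilde c=(c')^{1/3}$. Since $a$ is large there, (12) shows that $R(\tilde c)$ and $R(2\tilde c)$ differ by at least $2\tilde c^2$. One of them is at distance at least $\tilde c^2$ from $1$. So there is a solution with $c\le2(c')^{1/3}$.

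**Summing the steps.** The function $\log|r^{-4}-1|$ is piecewise monotone, with
$$\int_0^1\log(r^{-4}-1)\,dr=3\log2+\frac\pi2>3.6,\qquad -\int_1^\infty\log(1-r^{-4})\,dr=3\log2-\frac\pi2<0.6.$$
We compare the sums over steps with these integrals. The steps adjacent to $r=1$ contribute only $O(\log(1/\omega))$. There are $O(\gamma^{-5/3})$ steps in all, so the factors $1+\varepsilon$ contribute $e^{o(1/\omega)}$.

While $r\le\frac12$, each backward step divides $c$ by at least $14$, which preserves $c\le m$. From $r=\frac12$ on, $c\le e^{-\Omega(1/\omega)}$. On arrival at $r=1$ we have $c\le e^{-3.6/\omega}$. After the exceptional step, if there is one, $c\le2e^{-1.2/\omega}$. The remaining steps multiply $c$ by at most $e^{0.6/\omega}$. So $c$ stays exponentially small, which justifies every step and maintains (11). ∎

## B Four Datapoint Setting ($N=4$)

*Proof of Theorem 4.8.* Fix a small absolute constant $\gamma$.

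**Step 1: Rescaling.** The change $(q,v,z_i,\eta)\mapsto(\lambda q,\lambda v,\lambda^{-3}z_i,\lambda^2\eta)$ preserves (1) and the loss. Taking $\lambda$ small, we may assume that $\eta^3\le\kappa_*\gamma^2/3$, and that we have a unit initialization with probability at least $1-\delta/2$. Undoing the change only shortens the datapoints.

We use the dataset (4). Fix a unit initialization with $q_0\ne0$ and $X_0\ge0$. We show that the fraction of $\tau\in[1,1+\epsilon^{2/3}]$ giving divergence tends to $1$ as $\epsilon\to0$. Dominated convergence and Fubini's theorem then provide a single pair $(\epsilon,\tau)$ that works with probability at least $1-\delta$.

Below, $O(\gamma)$ hides only absolute constants. Other asymptotic notation refers to $\epsilon\to0$, and may depend on $\gamma$, $\eta$ and the initialization. Let $\ell=\log(1/\epsilon)$ and $\phi_i=\phi(av^Tz_i)$.

**Step 2: Fitting the long points.** By Theorem 4.7(1) and Lemma 4.1, the two-point trajectory has $|Y|$ bounded by some $C_0\ge1$, with $X\to\infty$ and $a/X^2\to1$. Fix a time $t_0$ at which $|a/X^2-1|<\gamma/2$ and $X$ is large in terms of $C_0$ and $\gamma$. For small $\epsilon$, the four-point trajectory is close to this state at time $t_0$.

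We claim that $|Y|\le C_0+1$ and $|a/X^2-1|\le\gamma$ from then until $X$ reaches $2\ell$. Under these bounds, both long points have margin above $\gamma X^3/2$. They add a small nonnegative amount to $X$, and multiply $Y$ by $1-R\in[0,1]$. The short points add $(\frac12+o(1))\eta a\epsilon$ to $X$, and $O(\epsilon\ell^3)$ times that amount to $Y$.

This preserves the bound on $Y$. It also gives $\Delta X\le1$ and $\|\Delta v\|\le2\Delta X/\gamma$. By (2), the ratio $\Delta a/\Delta(X^2)$ is within $\gamma/2$ of $1$, which preserves the bound on $a$. This phase lasts $O(\ell/\epsilon)$ steps.

Next we bound the dependence on $\tau$. In this phase, the Hessian of $L$ is a positive semidefinite matrix of norm at most $1$, plus a matrix of norm $O(X\|g\|)$. So one step has Jacobian norm at most $1+O(\Delta X/X)$, and any product of these norms is $\ell^{O(1)}$. Moreover,
$$\partial_\tau L=\epsilon aY(\phi_3-\phi_4)$$
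has gradient of size $\epsilon^2\ell^{O(1)}$, including before $t_0$. Summing over the steps, the $\tau$-derivative of the state is at most $\epsilon\ell^{O(1)}$. In particular, there is a common time $t_1$ at which $X=\ell+o(1)$ for all $\tau$.

**Step 3: The free trajectory.** From time $t_1$ on, consider the *free* trajectory, obtained by omitting $z_1$ and $z_2$. Let $F=\epsilon X^3$. As long as $F\le10\gamma$, $|Y|\le2\gamma X$ and $a=(1+O(\gamma))X^2$, expanding $\phi$ at zero gives
$$\Delta X=\tfrac12\eta\epsilon X^2(1+O(\gamma)),\qquad\Delta Y=\tfrac12F\,\Delta X\,(1+O(\gamma)). \tag{13}$$
Together with (2), this preserves the bound on $a$. It also gives $Y/X=\frac18F(1+O(\gamma))+o(1)$, which preserves the bound on $Y$. So (13) holds until $F=10\gamma$.

Let $W=v^Tz_2=\gamma X-\beta Y$. For $F\le7\gamma$ we have $W\ge\gamma X/10$. In the window $7\gamma\le F\le9\gamma$, we have $X,Y\asymp\epsilon^{-1/3}$, and $W$ decreases through zero in steps of size $\Theta(\epsilon^{1/3})$. Throughout, $v^Tz_1\ge\gamma X/2$.

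**Step 4: Dependence on $\tau$.** Use the coordinates $(\rho,X,Y)$, with $\rho=\sqrt a$, and the maximum norm. The increments are $\Delta\rho=\eta\rho\,g^Tv$ and $\Delta v=\eta\rho^2g$. With $g$ frozen, their Jacobian has norm at most $(2+O(\gamma))\Delta X/X$. The derivative of $g$ is at most an absolute constant times $\epsilon^2X^2$, and contributes $O(\gamma)\Delta X/X$. Hence the Jacobian $D_t$ of one step satisfies
$$\|D_t\|\le1+3\Delta X/X\le(X_{t+1}/X_t)^3. \tag{14}$$

Since $|Y|\le2\gamma X$, the partial derivative of the increment in $\tau$ is $(0,0,\Delta Y)+O(\gamma)\Delta Y$. For the same reason, $(D_t-I)(0,0,Y_t-Y_{t_1})=O(\gamma)\Delta Y$. Define the error
$$\mathcal E_t=\partial_\tau(\rho_t,X_t,Y_t)-(0,0,Y_t-Y_{t_1}).$$
By (13) and (14),
$$\|\mathcal E_{t+1}\|\le(X_{t+1}/X_t)^3\|\mathcal E_t\|+O(\gamma)\,\epsilon X_t^3\Delta X.$$
Dividing by $X_{t+1}^3$ and summing gives $\|\mathcal E_t\|\le\epsilon X_t^3\ell^{O(1)}+O(\gamma)\epsilon X_t^4$. In the window this is $O(\gamma)Y_t$. Therefore
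$$\partial_\tau W_t=-(1+O(\gamma))Y_t=-\Theta(\epsilon^{-1/3}).$$

Call $\tau$ *bad* if $|W_t|\le\epsilon^{1/2}$ at some time in the window. As $\tau$ crosses its interval, each $W_t$ changes by $O(\epsilon^{1/3})$. By Step 3, only $O(1)$ times $t$ can therefore produce bad values. Each produces a set of length $O(\epsilon^{5/6})$. The fraction of bad $\tau$ is thus $O(\epsilon^{1/6})$.

**Step 5: The collision.** Suppose $\tau$ is not bad, and let $T\ge t_1$ be the first time at which the free trajectory has $W<0$. At times $t_1\le t<T$, both long points have margin $\Omega(\ell^3)$. Their gradients are then smaller than any power of $\epsilon$. By (14), errors grow at most polynomially in $1/\epsilon$, so the true trajectory is within $\epsilon$ of the free one up to time $T$.

Let $S=\epsilon^{-1/3}$. At time $T$ we have $a\asymp S^2$, $\|v\|\asymp S$, and $-O(S^{-1})\le W\le-\frac12S^{-3/2}$. The next three steps are as follows.

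1. The margin of $z_2$ is $-\Omega(S^{1/2})$, so $g=z_2+O(\epsilon)$ and $s=o(1)$. Hence $a_{T+1}=(1+o(1))a_T$ and $v_{T+1}=\eta a_T(z_2+o(1))$.
2. Since $z_1^Tz_2<0$, we now have $g=z_1+O(\epsilon)$ and $s=-\Theta(S^2)$. Hence $a_{T+2}\asymp S^6$ and $v_{T+2}=\eta a_T\big((2\gamma,0)+o(1)\big)$.
3. The margins of $z_1,z_2,z_3$ are now $\Omega(S^5)$, and the margin of $z_4$ is $-\Theta(S^5)$. So $g=z_4+o(\epsilon)$ and $s=o(1)$. Hence $a_{T+3}\asymp S^6$ and $v_{T+3}=\eta a_{T+2}(z_4+o(\epsilon))$.

At time $T+3$ we have $c\asymp S^3$, $|m|\le\gamma^2c$ and $a\asymp S^6$. The state is escaping, and Lemma 4.2 gives $L_t\to\infty$. ∎
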